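# CONVERGENCE OF SEGREGATED ITERATIONS FOR SADDLE POINT SYSTEMS WITH A VARYING NUMBER OF INNER SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segregated iterations for symmetric saddle point systems alternate sweeps on the top left block $A$ with corrections based on the Schur complement $S$. Let $A$, $S$ and their preconditioners $M_A$, $M_S$ be symmetric positive definite, with $\lambda_{\max}(M_A^{-1}A)\le 1$. Any constant number of sweeps per correction is then known to give convergence if $\overline\nu=\lambda_{\max}(M_S^{-1}S)<2$. We ask which bound on $\overline\nu$ secures convergence for all such systems when this number varies. If it may be chosen freely, even between two consecutive values, no bound does. If it is drawn independently from a law with finite positive mean, we give the exact bound for mean square convergence. This bound is positive if and only if the variance is finite, and it is still 2 for every law supported in $\{L,\dots,2L\}$, $L\ge1$. Finally, consider prescribed numbers that are at least $L\ge1$ and whose sums over windows of equal length differ by at most $d$. The bound is then 2 when $d\le L/3$, and it lies between $L/d$ and $\pi L/d$ when $d\ge L$.

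**Key words.** saddle point, inexact Uzawa method, inner iterations, mean square convergence, balanced sequences

**AMS subject classifications.** 65F08, 65F10, 60K05

## 1. Introduction

This paper concerns the iterative solution of

$$
\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}\mathbf u_A\\ \mathbf u_C\end{pmatrix}=\begin{pmatrix}\mathbf b_A\\ \mathbf b_C\end{pmatrix}. \tag{1.1}
$$

Throughout, $A$ is $n\times n$ and symmetric positive definite (SPD), $C$ is $m\times m$ and symmetric nonnegative definite, and $S=C+BA^{-1}B^T$ is SPD. Given SPD preconditioners $M_A$ and $M_S$, segregated iterations are built from two substeps, the *sweep* and the *correction*:

$$
\mathbf u_A\leftarrow \mathbf u_A+M_A^{-1}(\mathbf b_A-A\mathbf u_A-B^T\mathbf u_C),\qquad
\mathbf u_C\leftarrow \mathbf u_C-M_S^{-1}(\mathbf b_C-B\mathbf u_A+C\mathbf u_C).
$$

We set $\overline\mu=\lambda_{\max}(M_A^{-1}A)$, $\rho_A=\rho(I-M_A^{-1}A)$ and $\rho_S=\rho(I-M_S^{-1}S)$. The extreme eigenvalues of $M_S^{-1}S$ are denoted by $\underline\nu$ and $\overline\nu$. Errors are measured in the norm $\|\mathbf e\|_E^2=\|\mathbf e_A\|_A^2+\|\mathbf e_C\|_S^2$.

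Notay [15], building on [4, 14, 18], proves convergence in this norm however inaccurate the sweeps are. With one sweep per correction (the inexact Uzawa and block triangular schemes), it is enough that $\overline\mu\le1$ and $\overline\nu<2$. With two (the symmetrized scheme), it is enough that $\rho_A,\rho_S<1$. Other constant numbers are covered by merging several sweeps into one.

*Does the number of sweeps have to be constant?* One may want to add sweeps when time allows, or to realize a fractional number on average. For an SPD system this would be harmless, because every convergent block relaxation decreases the same energy. That argument is not available for (1.1).

Earlier results answer only part of the question. Analyses with inner tolerances [8] or nonlinear inner solvers [1, 4, 6, 9] allow varying numbers, but they need each inner solve to reach a prescribed accuracy, for instance a reduction of the error by a factor below $1/3$ (see also the discussion in [5]). In optimization, dual updates are sometimes triggered by tossing a coin, which gives geometrically distributed numbers. The conditions obtained there are sufficient ones. In [16] the ratio of the step sizes depends on a condition number, and the methods in [7, 13] include an additional primal correction.

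We call the numbers of sweeps *counts* and their sequence a *schedule*. The *threshold* $\nu^*$ of a family of schedules is the largest $\nu\ge0$ such that all its members converge, from every starting vector, for all systems and preconditioners with $\overline\mu\le1$ and $\overline\nu<\nu$. For a random schedule, convergence is meant in mean square. The case $B=0$ shows that $\nu^*\le2$. Our results are as follows.

1. For independent counts distributed as $\ell$, with $0<\mathbb E\ell<\infty$,
$$
\nu^*=\frac{2}{\sup_{0\le r<1}\big(1+4U(r^2)-2U(r)\big)},\qquad U(r)=\frac{\mathbb E\,r^\ell}{1-\mathbb E\,r^\ell}. \tag{1.2}
$$
We also characterize the laws that converge whenever $\rho_A,\rho_S<1$, as the symmetrized scheme does.
2. Let $\mathcal B(L,d)$ be the family of schedules with counts at least $L\ge1$ whose sums over any two windows of equal length differ by at most $d$. Its threshold is 2 if $d\le L/3$, and lies in $[L/d,\ \pi L/d]$ if $d\ge L$.
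3. The family of all concatenations of finitely many given lists of positive counts has a positive threshold if and only if the lists have the same average.

For example, counts in $\{100,101\}$ have threshold 2 if they are drawn independently from a fixed law or spread evenly, and threshold 0 if they are arbitrary.

Section 2 puts the iteration in a convenient form, and section 3 contains the analysis. A small example is worked out in section 4, and conclusions are drawn in section 5.

## 2. Segregated iterations and schedules

The iteration matrices of the sweep and of the correction are

$$
T_A=\begin{pmatrix}I-M_A^{-1}A&-M_A^{-1}B^T\\ &I\end{pmatrix},\qquad
T_S=\begin{pmatrix}I&\\ M_S^{-1}B&I-M_S^{-1}C\end{pmatrix}.
$$

A schedule $(\ell_k)_{k\ge1}$ of nonnegative integers produces the errors $\mathbf e_k=T_A^{\ell_k}T_S\,\mathbf e_{k-1}$. Apart from the first and last substeps, the schemes recalled above correspond to $\ell_k\equiv1$ and $\ell_k\equiv2$.

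We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm. Let

$$
G=S^{-1/2}\big(BA^{-1/2}\ \ \ C^{1/2}\big),\qquad N=S^{1/2}M_S^{-1}S^{1/2},\qquad R=I-A^{1/2}M_A^{-1}A^{1/2},
$$

so that $GG^T=I$. To an error $\mathbf e$ we attach

$$
\mathbf x=\begin{pmatrix}A^{1/2}\mathbf e_A\\ -C^{1/2}\mathbf e_C\end{pmatrix},\quad
\mathbf y=S^{1/2}\mathbf e_C,\quad \mathbf p=G^T\mathbf y,\quad \mathbf w=\mathbf x+\mathbf p,\quad \boldsymbol\delta=G^TNG\,\mathbf x,
$$

and $Y=(\mathbf y,N^{-1}\mathbf y)$. Since $C\le S$ and $\underline\nu I\le N\le\overline\nu I$,

$$
\max(|\mathbf x|^2,|\mathbf p|^2)\le\|\mathbf e\|_E^2\le|\mathbf x|^2+|\mathbf p|^2,\qquad
\underline\nu Y\le|\mathbf p|^2\le\overline\nu Y,\qquad
|\boldsymbol\delta|^2\le\overline\nu\,(\mathbf x,\boldsymbol\delta). \tag{2.1}
$$

In particular, $|\boldsymbol\delta|\le\overline\nu|\mathbf x|$.

**LEMMA 2.1.** *For every schedule,*

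$$
\mathbf y_{k+1}=\mathbf y_k+NG\mathbf x_k,\qquad \mathbf p_{k+1}=\mathbf p_k+\boldsymbol\delta_k,\qquad
\mathbf w_{k+1}=\begin{pmatrix}R^{\ell_{k+1}}&\\&0\end{pmatrix}(\mathbf w_k+\boldsymbol\delta_k),
$$

*and*

$$
Y_{k+1}-Y_k=2(\mathbf p_k,\mathbf x_k)+(\mathbf x_k,\boldsymbol\delta_k). \tag{2.2}
$$

*Proof.* We have $G\mathbf x=S^{-1/2}(B\mathbf e_A-C\mathbf e_C)$, and sweeps do not change $\mathbf e_C$. This gives the first two relations and (2.2). The second block of $\mathbf w$ is always zero, and its first block is $A^{1/2}(\mathbf e_A+A^{-1}B^T\mathbf e_C)$. The correction adds the first block of $\boldsymbol\delta_k$ to the latter, and each sweep multiplies it by $R$. ∎

We use coordinates in an orthonormal basis made of eigenvectors of $R$ and of the last $m$ unit vectors, and we call these coordinates *modes*. In each mode,

$$
p_{k+1}=p_k+\delta_k,\qquad w_{k+1}=t_{k+1}(w_k+\delta_k),\qquad x_{k+1}=x_k-(1-t_{k+1})(w_k+\delta_k). \tag{2.3}
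$$

Here $t_k=r^{\ell_k}$ for an eigenvalue $r$ of $R$ (with $0^0=1$), except in the last $m$ modes. These are called *trivial* and have $t_k=0$. The modes remain coupled through $\boldsymbol\delta_k$, since no commutativity is assumed.

## 3. Convergence analysis

### 3.1. An energy identity

In this subsection the counts are independent random variables, not necessarily with the same law. Prescribed schedules are therefore included. We write $\mathbb E_k$ for the expectation given $\ell_1,\dots,\ell_k$.

Our energy depends on the future of the schedule. For each mode, let

$$
U_k=\sum_{j\ge1}\mathbb E[t_{k+1}\cdots t_{k+j}],\qquad\text{so that}\qquad U_k=\mathbb E[t_{k+1}]\,(1+U_{k+1}). \tag{3.1}
$$

We assume that these series converge absolutely, as they do in all cases below. Thus $U_k$ counts the corrections still to come, with a discount $r$ per sweep. Choose a constant $z$ for each mode, with $z=0$ in the trivial ones, and set

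$$
\gamma_k=1+2(U_k-z),\qquad v_k=z\,x_k^2+(\gamma_k+1)\,x_kw_k,
$$

$$
H_k=\mathbb E\Big[(1-t_{k+1})\big(2(1+U_{k+1})\,t_{k+1}-z(1+t_{k+1})\big)\Big].
$$

Let $\mathcal U_k$, $Z$ and $\Gamma_k$ be the matrices that are diagonal in the modes, with entries $U_k$, $z$ and $\gamma_k$. The energy is $V_k=Y_k+\sum_{\text{modes}}v_k$.

**LEMMA 3.1.** *In each mode,*

$$
\mathbb E_kv_{k+1}-v_k=-2x_kw_k+(\gamma_k-1)x_k\delta_k-H_k(w_k+\delta_k)^2. \tag{3.2}
$$

*Consequently,*

$$
\mathbb E_kV_{k+1}-V_k=-2|\mathbf x_k|^2+(\mathbf x_k,\Gamma_k\boldsymbol\delta_k)-\sum_{\text{modes}}H_k(w_k+\delta_k)^2. \tag{3.3}
$$

*Proof.* Write $t=t_{k+1}$ and $u=w_k+\delta_k$. By (2.3) and $\gamma_{k+1}+1=2(1+U_{k+1})-2z$,

$$
v_{k+1}=zx_k^2+\big(2(1+U_{k+1})t-2z\big)x_ku-(1-t)\big(2(1+U_{k+1})t-z(1+t)\big)u^2 .
$$

By (3.1), the coefficient of $x_ku$ has mean $\gamma_k-1$, which gives (3.2). Summing over the modes and adding (2.2) gives (3.3). ∎

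The next theorem turns (3.3) into a bound in norm. Its proof adds a small mixed term to the energy, a standard device for partially damped systems (see, e.g., [17]).

**THEOREM 3.2.** *Let $\hat\gamma,\kappa\ge1$ be such that, in every mode and for every $k$,*

$$
H_k\ge0,\quad 0\le\gamma_k\le\hat\gamma,\quad (\gamma_k+1)^2\le2\hat\gamma\,(z+\gamma_k+1),\quad U_k\ge-\tfrac12,\quad 1+|U_k|\le\kappa. \tag{3.4}
$$

*If $\eta=1-\hat\gamma\,\overline\nu/2$ is positive, then*

$$
\mathbb E\|\mathbf e_k\|_E^2\le\chi\Big(1-\frac1\chi\Big)^k\|\mathbf e_0\|_E^2,\qquad \chi=\frac{18}{\eta}\Big(\kappa+\frac3{\underline\nu}\Big). \tag{3.5}
$$

The trivial modes have $U_k=H_k=0$ and $\gamma_k=1$, so they always satisfy (3.4).

*Proof.* We drop the index $k$ and mark the index $k+1$ by a prime. Put

$$
c=\kappa+3/\underline\nu,\qquad J=\Gamma+I,\qquad X=Z+J=I+\mathcal U+\tfrac12J,\qquad W=Y+(\mathbf x,X\mathbf x).
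$$

We have $\frac12I\le\frac12J\le\hat\gamma I$ and $\hat\gamma<2/\overline\nu\le2/\underline\nu$. Hence $I\le X\le(\kappa+2/\underline\nu)I$. As $\overline\nu<2$, (2.1) gives

$$
\tfrac12\|\mathbf e\|_E^2\le W\le c\,\|\mathbf e\|_E^2. \tag{3.6}
$$

Next, $V=W+(J\mathbf x,\mathbf p)$ and $J^2\le2\hat\gamma X$, so that

$$
|(J\mathbf x,\mathbf p)|\le\big(2\hat\gamma\,\overline\nu\,(\mathbf x,X\mathbf x)\,Y\big)^{1/2}\le\sqrt{1-\eta}\;W .
$$

Together with (3.3), this yields

$$
\tfrac\eta2W\le V\le2W,\qquad \mathbb E_kV'\le V-2\eta|\mathbf x|^2. \tag{3.7}
$$

The mixed term is $F=(G\mathbf f,N^{-1}\mathbf y)$, where

$$
\mathbf f=(I+\mathcal U)\mathbf w-Z\mathbf p=(I+\mathcal U)\mathbf x+\tfrac12J\mathbf p .
$$

Let $\omega=(Y/\underline\nu)^{1/2}$. Then $|N^{-1}\mathbf y|\le\omega$ and $\hat\gamma|\mathbf p|\le2\omega$. Since $(I+\mathcal U)^2\le\kappa X$,

$$
|F|\le\big(\kappa\,(\mathbf x,X\mathbf x)\big)^{1/2}\omega+2\omega^2\le cW. \tag{3.8}
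$$

By (2.3) and (3.1), $\bar{\mathbf f}=\mathbb E_k\mathbf f'$ equals $\mathcal U(\mathbf w+\boldsymbol\delta)-Z(\mathbf p+\boldsymbol\delta)$. This can be written in two ways:

$$
\bar{\mathbf f}=\mathbf f-\mathbf p-\mathbf x+\tfrac12(\Gamma-I)\boldsymbol\delta=\mathcal U\mathbf x+\tfrac12(\Gamma-I)(\mathbf p+\boldsymbol\delta).
$$

As $\|\Gamma-I\|\le\hat\gamma$, we obtain $|\bar{\mathbf f}-\mathbf f+\mathbf p|\le2|\mathbf x|$ and $|\bar{\mathbf f}|\le\kappa|\mathbf x|+\omega$. Using $G\mathbf p=\mathbf y$, we find

$$
\begin{aligned}
\mathbb E_kF'=(G\bar{\mathbf f},\,N^{-1}\mathbf y+G\mathbf x)
&\le F-Y+3\omega|\mathbf x|+\kappa|\mathbf x|^2\\
&\le F-\tfrac12Y+\big(\kappa+\tfrac9{2\underline\nu}\big)|\mathbf x|^2
\le F-\tfrac12W+2c|\mathbf x|^2 .
\end{aligned} \tag{3.9}
$$

Finally, let $\Psi=V+\frac{\eta}{4c}F$. By (3.7)–(3.9), $\frac\eta4W\le\Psi\le\frac94W$ and

$$
\mathbb E_k\Psi'\le\Psi-\frac{\eta}{8c}W\le\Big(1-\frac\eta{18c}\Big)\Psi .
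$$

Iterating and using (3.6) proves (3.5). ∎

### 3.2. Random schedules

For identically distributed counts, $z$ can be chosen so that $H_k$ vanishes. The resulting condition is exact for each pair $A$, $M_A$.

**THEOREM 3.3** (independent counts). *Let the counts be independent copies of $\ell$, with $0<\mathbb E\ell<\infty$. Let $A$ and $M_A$ satisfy $\rho_A<1$. With $U$ as in (1.2), define*

$$
\gamma(r)=1+4U(r^2)-2U(r),\qquad -1<r<1,
$$

*and let $\hat\gamma$ be the maximum of 1 and of the values of $\gamma$ at the eigenvalues of $I-M_A^{-1}A$.*

(1) *For all $B$, $C$, $M_S$ with $\overline\nu<2/\hat\gamma$, the bound (3.5) holds with $\kappa=(1-\mathbb E\rho_A^\ell)^{-1}$. In particular, $\mathbf e_k\to0$ in mean square and almost surely.*

(2) *For every $\nu\ge2/\hat\gamma$, there are $B$, $C$, $M_S$ with $m=1$ and $\overline\nu=\nu$, and an initial error, such that $\mathbb E\|\mathbf e_k\|_E^2$ does not tend to zero.*

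*Proof.* In a mode with eigenvalue $r$ we have $U_k=U(r)$. Take $z=2\big(U(r)-U(r^2)\big)$, so that $\gamma_k=\gamma(r)$. Let

$$
a=\mathbb E(1-r^\ell),\qquad b=\mathbb E(1-r^\ell)^2 .
$$

Then $0<a<2$ and $2a-b=\mathbb E(1-r^{2\ell})>0$. Moreover $1+U(r)=1/a$ and $1+U(r^2)=1/(2a-b)$. Hence

$$
z=\frac{2(a-b)}{a(2a-b)},\qquad \gamma+1=\frac{2b}{a(2a-b)},\qquad z+\gamma+1=\frac2{2a-b}. \tag{3.10}
$$

It follows that $H_k=\frac2a(a-b)-z(2a-b)=0$. Since $b\ge a^2$,

$$
0<\frac{(\gamma+1)^2}{z+\gamma+1}=(\gamma+1)\frac ba=2(\gamma+1)-\frac{2b}{a^2}\le2\gamma .
$$

Also $U(r)>-\frac12$, and $|U(r)|\le U(\rho_A)$ because $U$ is a power series with nonnegative coefficients. Thus (3.4) holds, and (3.5) follows. Almost sure convergence results from $\sum_k\mathbb E\|\mathbf e_k\|_E^2<\infty$.

For (2), take $m=1$, $M_S=1/\nu$, and the initial error $\mathbf e_A=0$, $\mathbf e_C=1$. If $\hat\gamma=1$, let $B=0$ and $C=1$. Each correction then multiplies $\mathbf e_C$ by $1-\nu\le-1$.

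Otherwise $\hat\gamma=\gamma(r)$, where $R\mathbf s=r\mathbf s$ for a unit vector $\mathbf s$. Let $B=\mathbf s^TA^{1/2}$ and $C=0$, so that $S=1$. Only the mode $\mathbf s$ is nonzero, and $\boldsymbol\delta_k=\nu\mathbf x_k$. By (3.3),

$$
\mathbb EV_{k+1}-\mathbb EV_k=(\hat\gamma\nu-2)\,\mathbb E|\mathbf x_k|^2\ge0 .
$$

Hence $\mathbb EV_k\ge V_0=1/\nu$. As $V_k$ is a fixed quadratic form in $\mathbf e_k$, the claim follows. ∎

**COROLLARY 3.4.** *For counts as in Theorem 3.3, the threshold is given by (1.2). Moreover, the following statements hold.*

(1) *With $\sigma^2=\operatorname{Var}\ell/(\mathbb E\ell)^2\in[0,\infty]$,*
$$
\frac2{1+2\sigma^2}\le\nu^*\le\frac2{\max(1,\sigma^2)} .
$$

(2) *One has $\nu^*=2$ if and only if $2U(r^2)\le U(r)$ on $[0,1)$. This is the case whenever*
$$
\mathbb P(\ell>i+j)\le\mathbb P(\ell>i)\,\mathbb P(\ell>j)\quad\text{for all integers } i,j\ge0, \tag{3.11}
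$$
*and in particular for every law supported in $\{L,\dots,2L\}$ with $L\ge1$.*

(3) *The iteration converges in mean square for all systems with $\rho_A,\rho_S<1$ if and only if $\nu^*=2$ and $\ell$ is almost surely even.*

*Proof.* Since $\gamma(0)=1+2U(0)\ge1$, Theorem 3.3 gives (1.2) and the first claim in (2).

For (1), let $0\le r<1$. Then $0\le b\le a$, and (3.10) gives

$$
b/a^2\le\gamma(r)+1\le2b/a^2 .
$$

As $r\uparrow1$, $(1-r^\ell)/(1-r)$ increases to $\ell$, so that $b/a^2\to1+\sigma^2$. This proves the upper bound on $\nu^*$.

Now let $\xi=(1-r^\ell)\,\mathbb E\ell/a$, which has the same mean as $\ell$. As a function of $\ell$, the difference $\ell-\xi$ is convex, vanishes at 0 and tends to infinity. It is therefore nonpositive up to some point and positive afterwards. Since $\ell+\xi$ is increasing, there is a constant $c_0$ with $(\ell-\xi)(\ell+\xi-c_0)\ge0$. Taking means gives $\mathbb E\xi^2\le\mathbb E\ell^2$, that is, $b/a^2\le1+\sigma^2$. This proves the lower bound.

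For (2), let $\mathcal M(s)$ be the expected number of partial sums $\ell_1+\dots+\ell_j$, $j\ge1$, that do not exceed $s$. Then $U(r)=(1-r)\sum_{s\ge0}\mathcal M(s)r^s$. Condition (3.11) is the "new better than used" property, under which $\mathcal M$ is superadditive [12]. Indeed, given the partial sums up to $s$, the distance from $s$ to the next one is stochastically at most $\ell$. Hence $\mathcal M(2s+1)\ge\mathcal M(2s)\ge2\mathcal M(s)$, and

$$
2U(r^2)=(1-r)\sum_{s\ge0}2\mathcal M(s)\,(r^{2s}+r^{2s+1})\le U(r).
$$

If $L\le\ell\le2L$, then (3.11) holds because either a factor on its right equals 1 or its left side is 0.

For (3), suppose that $\ell$ is odd with positive probability. As $r\downarrow-1$, $U(r)$ stays bounded while $U(r^2)\to\infty$, so $\gamma$ is unbounded. If instead $\ell$ is almost surely even, then $\gamma$ is an even function. In both cases Theorem 3.3 gives the claim. ∎

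For $\ell\equiv1$ one finds $\gamma(r)=(1-r)/(1+r)$. With $M_S=S$ the condition becomes $\overline\mu<4/3$, which is the limit observed in [15, section 4.4]. For $\ell\equiv2$ one finds $\gamma(r)=(1-r^2)/(1+r^2)\le1$, and the unconditional convergence of the symmetrized scheme is recovered. By Corollary 3.4, any law on $\{2,4\}$ has the same property.

If each substep is independently chosen to be a correction with probability $q\in(0,1)$, as in [16], then $U(r)=q/\big((1-q)(1-r)\big)$ and $\nu^*=2(1-q)/(1+q)$. A fair coin gives $2/3$.

The constants in (3.5) are crude. However, for fixed $\eta$, the number of steps per digit is bounded by a multiple of $(1-\mathbb E\rho_A^\ell)^{-1}+\underline\nu^{-1}$. The effects of the two preconditioners thus add up, in line with the spectral estimates of [14] for constant counts.

### 3.3. Balanced schedules

We turn to the families $\mathcal B(L,d)$. The condition on window sums is the balance condition from combinatorics on words [11]. For instance, a real average $h\ge1$ is realized by

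$$
\ell_k=\lfloor kh\rfloor-\lfloor(k-1)h\rfloor, \tag{3.12}
$$

which belongs to $\mathcal B(\lfloor h\rfloor,1)$.

**THEOREM 3.5** (bounded imbalance). *Let the schedule belong to $\mathcal B(L,d)$, and let $\theta=d/L$. Assume either that $\overline\mu\le1$, or that $\rho_A<1$ and all counts are even. Define*

$$
\varphi(\tau)=1+\frac{2\tau\,(1+\tau-2\tau^\theta)}{1-\tau^2},\qquad \hat\gamma=\max_{0\le\tau\le\rho_A^L}\varphi(\tau).
$$

*If $\overline\nu<2/\hat\gamma$, then (3.5) holds with $\kappa=(1-\rho_A^L)^{-1}$. Moreover, $\hat\gamma<2\max(1,\theta)$, so that the iteration converges whenever $\overline\nu\max(1,\theta)\le1$.*

*Proof.* Consider a nontrivial mode. We may assume $0\le r<1$, replacing $r$ by $|r|$ if the counts are even. Let $\tau=r^L$ and $\Lambda=\sup_kU_k$, so that $\Lambda\le\tau/(1-\tau)$. Comparing the series (3.1) term by term for two values of $k$ gives

$$
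\tau^\theta\Lambda\le U_k\le\Lambda .
$$

Take $z=2\tau^\theta\Lambda/(1+\tau)\ge0$. Since $t_{k+1}\le\tau$,

$$
H_k=(1-t_{k+1})\big(2U_k-z(1+t_{k+1})\big)\ge0 .
$$

Furthermore,

$$
0<1-2\tau^\theta\Lambda\,\frac{1-\tau}{1+\tau}\le\gamma_k\le1+2\Lambda\,\frac{1+\tau-2\tau^\theta}{1+\tau}\le\max\big(1,\varphi(\tau)\big). \tag{3.13}
$$

As $\varphi(0)=1$, we have $\hat\gamma\ge1$ and $\gamma_k\le\hat\gamma$. The third condition in (3.4) follows from $z\ge0$ and $\gamma_k+1\le2\hat\gamma$. Theorem 3.2 therefore applies.

Since $\varphi$ is nondecreasing in $\theta$, it suffices to prove the last claim for $\theta\ge1$. In that case $\tau^\theta\ge1-\theta(1-\tau)$, whence

$$
\varphi(\tau)\le1+(2\theta-1)\frac{2\tau}{1+\tau}<2\theta. \qquad ∎
$$

For small $\theta$, the function $\varphi$ exceeds 1 only in modes that the sweeps damp strongly. Using another energy in those modes removes the loss altogether.

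**THEOREM 3.6** (small imbalance). *Let the schedule belong to $\mathcal B(L,d)$ with $d\le L/3$. Assume either that $\overline\mu\le1$, or that $\rho_A<1$ and all counts are even. Then $\mathbf e_k\to0$ whenever $\overline\nu<2$.*

*Proof.* In each mode let $\Sigma_k=2p_{k+1}x_k-\frac12\delta_k^2$, and put $\beta=1/\overline\nu-\frac12>0$. By (2.1) and (2.2),

$$
Y_{k+1}-Y_k=2(\mathbf p_{k+1},\mathbf x_k)-(\mathbf x_k,\boldsymbol\delta_k)\le\sum_{\text{modes}}\Sigma_k-\beta|\boldsymbol\delta_k|^2. \tag{3.14}
$$

We construct, in each mode, quantities $v_k$ with

$$
v_k\ge-\tfrac12p_k^2,\qquad v_{k+1}-v_k+\Sigma_k\le0. \tag{3.15}
$$

First consider a nontrivial mode with $\tau=|r|^L\ge2/7$, and take $v_k$ as in the proof of Theorem 3.5. The concave function $2\tau^{1/3}-1-\tau$ vanishes at 1 and is positive at $2/7$, because $(9/14)^3<2/7$. Thus $2\tau^\theta\ge1+\tau$, and (3.13) gives $0<\gamma_k\le1$. It follows that

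$$
v_k\ge(\gamma_k+1)\,x_k(x_k+p_k)\ge-\tfrac12p_k^2 .
$$

By (3.2) and $p_{k+1}=w_k-x_k+\delta_k$,

$$
v_{k+1}-v_k+\Sigma_k\le-2x_k^2+(\gamma_k+1)x_k\delta_k-\tfrac12\delta_k^2\le0 .
$$

In all other modes, $0\le t_k\le2/7$ for every $k$. There we take instead

$$
v_k=\tfrac52w_k^2-2p_kw_k\ge-\tfrac25p_k^2 .
$$

Substituting $x_k=w_k-p_k$ and $\delta_k=p_{k+1}-p_k$ and expanding, one checks that

$$
\begin{aligned}
v_{k+1}-v_k+\Sigma_k={}&-\tfrac12(p_k+p_{k+1}-2w_k+w_{k+1})^2-\tfrac12(w_k+w_{k+1})^2\\
&-w_{k+1}\big(w_k+\delta_k-\tfrac72w_{k+1}\big).
\end{aligned}
$$

By (2.3), the last term equals $-t_{k+1}(1-\frac72t_{k+1})(w_k+\delta_k)^2\le0$. This completes the proof of (3.15).

By (2.1), (3.14) and (3.15), the quantity $Y_k+\sum v_k$ is nonnegative and decreases by at least $\beta|\boldsymbol\delta_k|^2$ at each step. Hence $\boldsymbol\delta_k\to0$. From $|\mathbf w_{k+1}|\le\rho_A(|\mathbf w_k|+|\boldsymbol\delta_k|)$ we get $\mathbf w_k\to0$. Then $\mathbf y_k=G\mathbf w_k-N^{-1}G\boldsymbol\delta_k\to0$, so that $\mathbf p_k$, $\mathbf x_k$ and $\mathbf e_k$ tend to zero. ∎

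The scaling conditions $\overline\mu,\overline\nu\le1$ of Bramble, Pasciak and Vassilev [4] thus remain sufficient for the schedule (3.12) with any real $h\ge1$. For $h\ge3$, so do the weaker conditions $\overline\mu\le1$, $\overline\nu<2$ of [15].

### 3.4. Divergent schedules

The counterexamples use the model system $n=m=1$, $A=B=1$, $C=0$, with $M_S=1/\nu$ and $M_A=1/(1-r)$, $0<r<1$. It has $\overline\mu<1$, $\overline\nu=\nu$, and

$$
T_A^j=\begin{pmatrix}r^j&r^j-1\\0&1\end{pmatrix},\qquad T_S=\begin{pmatrix}1&0\\ \nu&1\end{pmatrix}.
$$

For $r$ near 1, the error behaves like a weakly damped oscillator, which a varying count can excite. This is the classical mechanism of parametric resonance. It is studied in [2] for primal-dual learning with nonstationary problem data.

**THEOREM 3.7** (occasional extra sweeps). *Let $L,d\ge1$ and $\nu>\pi L/d$. Consider the schedule that repeats the list $(L,\dots,L,L+d)$ of length $P$. For all large $P$, it diverges on the model system for a suitable $r$. Consequently, for $d\ge L$, the threshold of $\mathcal B(L,d)$ satisfies*

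$$
L/d\le\nu^*\le\pi L/d .
$$

*Proof.* Let $\theta=d/L$ and write $r^L=e^{-2\varepsilon}$. The matrices $Q=e^{\varepsilon}T_A^LT_S$ and $D=e^{\theta\varepsilon}T_A^d$ have determinant 1, and the iteration matrix of one period is $e^{-(P+\theta)\varepsilon}DQ^P$.

Put $\alpha=\pi/(P+\theta/2)$. For large $P$ we can choose $\varepsilon>0$ such that

$$
\tfrac12\operatorname{tr}Q=\cosh\varepsilon-\nu\sinh\varepsilon=\cos\alpha,\qquad \varepsilon=\frac{\alpha^2}{2\nu}+O(\alpha^4).
$$

By the Cayley–Hamilton theorem, $c_j=\frac12\operatorname{tr}(DQ^j)$ satisfies $c_{j+1}=2c_j\cos\alpha-c_{j-1}$. Therefore

$$
c_P=c_0\cos P\alpha+\frac{c_1-c_0\cos\alpha}{\sin\alpha}\,\sin P\alpha .
$$

Here $c_0=\cosh\theta\varepsilon$ and $c_1=\cosh\big((1+\theta)\varepsilon\big)-\nu\sinh\big((1+\theta)\varepsilon\big)$, so that

$$
c_1-c_0\cos\alpha=(\sinh\varepsilon-\nu\cosh\varepsilon)\sinh\theta\varepsilon=-\tfrac12\theta\alpha^2+O(\alpha^4).
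$$

Since $P\alpha=\pi-\theta\alpha/2$, we get $c_P=-1-\theta^2\alpha^2/8+O(\alpha^4)$. The logarithm of the spectral radius over one period is thus

$$
\operatorname{arccosh}|c_P|-(P+\theta)\varepsilon=\frac\alpha2\Big(\theta-\frac\pi\nu\Big)+O(\alpha^2),
$$

which is positive for large $P$. The schedule lies in $\mathcal B(L,d)$, and this gives the upper bound on $\nu^*$. The lower bound follows from Theorem 3.5. ∎

**THEOREM 3.8** (free switching). *Fix finitely many finite nonempty lists of positive counts. The family of all schedules obtained by concatenating them has a positive threshold if and only if all the lists have the same average.*

*Proof.* If all the lists have average $h$, the sum over any window of length $j$ differs from $jh$ by a bounded amount. The family is then contained in some $\mathcal B(1,d)$, and Theorem 3.5 applies.

For the converse we switch between two rotations every quarter turn, a familiar construction for switched systems [10]. Fix any $\nu>0$ and take $1-r=\phi^2/\nu$ in the model system. In the variables $(M_A^{1/2}\mathbf e_A,\ M_S^{1/2}\mathbf e_C)$, the two substeps are

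$$
\begin{pmatrix}1-\phi^2/\nu&-\phi\\0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&0\\ \phi&1\end{pmatrix}.
$$

A list of length $s$ and average $h$ therefore has iteration matrix

$$
I+\phi\,s\sqrt h\;\Omega_h+O(\phi^2),\qquad \Omega_h=\begin{pmatrix}0&-\sqrt h\\ 1/\sqrt h&0\end{pmatrix}.
$$

Repeat this list $\lfloor\pi/(2\phi s\sqrt h)\rfloor$ times. Since $\Omega_h^2=-I$, the resulting matrix tends to $\exp(\frac\pi2\Omega_h)=\Omega_h$ as $\phi\to0$. Then do the same with a list of average $h'\ne h$. The product tends to

$$
\Omega_{h'}\Omega_h=-\operatorname{diag}\big(\sqrt{h'/h},\ \sqrt{h/h'}\big),
$$

whose spectral radius exceeds 1. For small $\phi$, the periodic repetition of this pattern diverges. ∎

In particular, a free choice between $L$ and $L+1$ sweeps has threshold 0 for every $L\ge1$. An analysis that allows arbitrary counts, as those for nonlinear inner solvers do, must therefore assume something about the accuracy of the inner solves. No fixed damping of the correction can replace such an assumption.

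## 4. Numerical illustration

Divergence needs neither long periods nor extreme parameters. Take the model system with $M_A=4A$ and $M_S=S$, so that $\rho_A=3/4$ and $\rho_S=0$. In the variables $(\mathbf e_A+\mathbf e_C,\ \mathbf e_C)$, a step with count $\ell$ has the matrix

$$
\begin{pmatrix}2t&-t\\1&0\end{pmatrix},\qquad t=(3/4)^\ell .
$$

Every constant count converges, with asymptotic factor $\sqrt t$.

Now repeat the list $(1,1,\ell)$. The matrix of one period has trace $\frac32t-\frac98$ and determinant $\frac9{16}t$. Its characteristic polynomial takes the value $\frac{33}{16}t-\frac18$ at $-1$, and this is negative for all $\ell\ge10$. The iteration with a single sweep is thus made divergent by solving more accurately at every third step.

If instead the counts 1 and 10 are drawn independently with the same frequencies, $2/3$ and $1/3$, then $U(3/4)\approx1.078$ and $U(9/16)\approx0.603$. Hence $\hat\gamma\approx1.25<2$, and Theorem 3.3 guarantees convergence.

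## 5. Conclusions

The number of sweeps in a segregated iteration need not be constant, but the order in which the counts occur matters. Assume $\overline\mu\le1$. Then independent counts from a law on $\{L,\dots,2L\}$, and prescribed counts in $\mathcal B(L,d)$ with $d\le L/3$, keep the whole range $\overline\nu<2$. A large relative variance $\sigma^2$ calls for $\overline\nu$ of order $1/\sigma^2$, and a large imbalance for $\overline\nu$ of order $L/d$. For unrestricted counts, no damping is safe for all systems.

Counts selected by a stopping test are in general not independent, so Theorem 3.3 does not cover them. Theorems 3.5 and 3.6 do, provided the selection is constrained to stay in $\mathcal B(L,d)$.

Two points are left open. We have not determined the exact threshold of $\mathcal B(L,d)$ for $d>L/3$. Also, (1.2) is exact for mean square convergence, and when it is below 2, almost sure convergence may hold in a larger range.
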